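# The Transient Cost of Learning in Tandem Queues: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many service systems are lines: every job visits $N$ stations in a fixed order, and every station chooses among $K$ servers of unknown speed. For one station with traffic slackness $\varepsilon$, Freund, Lykouris and Weng showed that this uncertainty raises the time-averaged queue length by $\tilde\Theta(K/\varepsilon)$ in the worst case. They call this increase the *Transient Cost of Learning in Queueing* (TCLQ). When stations run side by side, their costs add. We ask whether they also add in series.

We show that they do not. For every $K\ge3$ and all station slacknesses $\varepsilon_1,\dots,\varepsilon_N\le 1/8$, the minimax TCLQ of a line is
$$NK+\frac{K}{\min_n\varepsilon_n}+\sqrt{K\sum_n\varepsilon_n^{-2}}$$
up to a factor $O(\ln^3K)$, with no logarithms in $N$ or the slacknesses. For fixed $K$, a balanced line in heavy traffic thus pays $\Theta(\sqrt N/\varepsilon)$ for learning, although it holds $\Theta(N/\varepsilon)$ jobs. The upper bound needs no communication between stations, and the lower bound holds for every centralized policy.

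## 1 Introduction

Queues in tandem model work that passes through a fixed sequence of steps. A part moves along a production line, a packet crosses a chain of wireless links, and a request traverses a software pipeline. Each step can often be performed in several ways, such as by different machines or on different channels. When the system is new, the decision maker (DM) does not know which way is fastest and must find out on real jobs.

Freund, Lykouris and Weng [FLW23] measure the resulting damage by the *Transient Cost of Learning in Queueing* (TCLQ). This is the largest amount, over all horizons, by which a learner's time-averaged backlog exceeds that of a policy that knows the rates. For one queue with $K$ servers and traffic slackness $\varepsilon$, they prove that the optimal TCLQ is $\tilde\Theta(K/\varepsilon)$. They also give upper bounds for general networks.

TCLQ is a difference of two backlogs, but the upper bounds of [FLW23] drop the second and bound the learner's whole backlog. This loses little for one queue. A line of $N$ stations, however, holds order $N/\varepsilon$ jobs even when the rates are known, so no such argument can give a bound sublinear in $N$. A linear answer also looks plausible, since every station has its own unknowns and its own queue. This motivates two questions:

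*1. Do the learning costs of stations in series add up?*

*2. Must the stations coordinate their exploration to achieve the optimal cost?*

The answer to both is no.

### 1.1 Our contribution

Let $\varepsilon_n$ be the slackness of station $n$, and write
$$\varepsilon=\min_n\varepsilon_n,\qquad V=\sum_{n=1}^N\varepsilon_n^{-2},\qquad \Phi=NK+\frac K\varepsilon+\sqrt{KV}.$$

**Lower bound for every slackness profile (Theorem 1).** Every policy has worst-case TCLQ $\Omega(\Phi)$. The three terms have different causes. The first job must find a working server at every station, which costs $NK$. The bottleneck must find a stabilizing server, which costs $K/\varepsilon$. Finally, small residual errors inflate all queues at once. These contributions combine as a Euclidean norm and give $\sqrt{KV}$.

**A local algorithm that matches it (Theorem 2).** We give a policy, Local-IGW, whose TCLQ is $O(\Phi\ln^3K)$. Each station runs it alone and knows only $K$. For fixed $K\ge3$, the minimax TCLQ is therefore $\Theta(N+\sqrt V)$. Theorem 1 also shows that a factor $\ln K$ beyond $\Phi$ is sometimes necessary.

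The square root has a simple explanation. After $T$ jobs, a station loses a fraction of about $\sqrt{K/T}$ of its rate. Stations that lose the same fraction on the same jobs merely slow the line's clock, which costs $\sqrt{KT}$ jobs regardless of $N$. In steady state, the same loss adds about $V\sqrt{K/T}$ jobs. The two estimates meet at $T=V$, the time the line needs to fill.

**Length-free cost under network slackness (Corollary 1).** In terms of the network slackness $\gamma$ of [FLW23], Local-IGW has TCLQ $O(K\ln^3K/\gamma)$ for every $N$. The earlier guarantee is $\tilde O(N^{3.5}K/\gamma)$.

### 1.2 Related work

**Table 1.** TCLQ bounds for a line of $N$ stations, each with $K$ servers and slackness $\varepsilon$.

| Paper | Lower bound | Upper bound | Policy |
|---|---|---|---|
| [FLW23] | $\Omega(K/\varepsilon)$, for $N=1$ | $\tilde O(N^{4.5}K/\varepsilon)$ | centralized |
| **This work** | $\Omega\big(NK+\frac{K+\sqrt{NK}}{\varepsilon}\big)$ | the same, times $O(\ln^3K)$ | local |

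The closest work is [FLW23], whose model and metric we use. Their upper bound covers general networks, while ours is specific to lines. Our analysis also borrows their idea of comparing the learner with a slightly slowed benchmark.

Other work studies queueing regret for a single queue or a single hop [KSJS21, SSM21, LK26, BL26], or stability under learning [YSY23, FHL22]. A lower bound in [BL26] reflects the $\varepsilon^{-2}$ sensitivity of one queue to service errors, which also appears here. Finite-time backlog bounds with known service rates are given in [LTX26]. We know of no earlier result on how the excess backlog from learning accumulates in series.

We use several classical facts about tandem queues: their last-passage representation [GW91], Burke's theorem in discrete time [HB76], and the interchangeability of stations [Web79, Ana87, Web92]. Lemma 7 perturbs the arrival rate of a stationary system, a device familiar from last-passage percolation [BCS06].

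Our station rule is a variant of inverse gap weighting [AL99, FR20, SX22]. We need it to be accurate on every job, which is a last-iterate property in the sense of [LLWY24]. Inverse gap weighting is known to have such a property [HLLZ26]. Our variant uses only the identities of the servers that complete jobs, which separates learning from the queueing dynamics.

## 2 Model: tandem lines of multi-server stations

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Geometric variables take values in $\{1,2,\dots\}$ unless stated otherwise.

### 2.1 Model dynamics

Station $n\in\{1,\dots,N\}$ has a first-come first-served queue and $K$ servers with rates $\mu_{n,k}\in[0,1]$. In each period $t=1,2,\dots$, the DM selects at most one server at each nonempty station. That server attempts the first job and succeeds with probability equal to its rate, independently of everything else. A completed job joins the next station at the end of the period, or leaves if $n=N$. A new job joins station 1 at the end of each period with probability $\lambda\in(0,1)$.

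Let $I_n(t)$ indicate a completion at station $n$, and let $I_0(t)$ indicate an arrival. The line starts empty and evolves by
$$Q_n(t+1)=Q_n(t)-I_n(t)+I_{n-1}(t).$$
A policy $\pi$ may randomize and may use all past arrivals and attempt outcomes. This is a special case of the network model of [FLW23].

The backlog is $X(t,\pi)=\sum_nQ_n(t)$. If job $j$ arrives in period $a_j$ and leaves in period $D_j$, then
$$\sum_{t\le T}X(t,\pi)=\sum_j\big[\min(D_j,T)-\min(a_j,T)\big].\tag{1}$$

**Definition 1.** Let $\mu_n=\max_k\mu_{n,k}$. The slackness of station $n$ is $\varepsilon_n=\mu_n-\lambda$, which we assume positive. The *slackness profile* is $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$.

### 2.2 Objective: the transient cost of learning for a line

For $r\in[0,1]^N$, the *$r$-line* is the system with $I_n(t)=S_n(t)\mathbf 1\{Q_n(t)>0\}$, where the $S_n(t)$ are independent Bernoulli$(r_n)$ variables. Let $f_t(r)$ be its expected backlog in period $t$ when it starts empty. From any initial state, the counts $\Gamma_n(t)=\sum_{s<t}I_n(s)$ satisfy
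$$\Gamma_n(t+1)=\min\{\Gamma_n(t)+S_n(t),\ Q_n(1)+\Gamma_{n-1}(t)\}.\tag{2}$$

**Fact 1.** *Suppose that, given the past, attempts at different stations are independent and those at station $n$ succeed with probability at most $r_n$. Then the system can be coupled with the $r$-line, with the same arrivals, so that no job leaves earlier than it does in the $r$-line.*

*Proof.* Generate the outcome at station $n$ and the variable $S_n(t)$ from one uniform variable. The system then satisfies (2) with "$\le$", and the claim follows by induction on $t$. ∎

Hence $f_t$ is nonincreasing in $r$, and always using the best servers is optimal at every horizon. The TCLQ of [FLW23] therefore equals
$$\sup_{T\ge1}\frac1T\sum_{t\le T}\big(\mathbb E X(t,\pi)-f_t(\mu)\big),\qquad\mu=(\mu_1,\dots,\mu_N),$$
and every summand is nonnegative. We write $\mathrm{TCLQ}(K,\boldsymbol\varepsilon,\pi)$ for its supremum over all arrival and service rates with profile $\boldsymbol\varepsilon$.

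## 3 Optimal transient cost of learning for tandem lines

**Lower Bound.** Our first result applies to all policies, including those that know $\lambda$ and $\boldsymbol\varepsilon$.

**Theorem 1.** *For any $K\ge3$, $N\ge1$, $\boldsymbol\varepsilon\in(0,1/8]^N$ and policy $\pi$,*
$$\mathrm{TCLQ}(K,\boldsymbol\varepsilon,\pi)\ge c\Big(NK+\frac K\varepsilon+\sqrt{KV}\Big).$$
*If all slacknesses are equal and $K\ge N$, then also $\mathrm{TCLQ}(K,\boldsymbol\varepsilon,\pi)\ge cK\ln N/\varepsilon$.*

The excess to be detected can be far smaller than either backlog. The usual total-variation argument for bandits is then too coarse, because its error is proportional to the backlog itself. We use an exact decomposition. Under a suitable prior, each station behaves as if an independent coin had decided in advance whether all of its servers are slow. The proof is in Appendix A.

**Upper Bound.** Every station runs its own copy of Algorithm 1. The algorithm counts completed jobs, so all stations treat a given job with the same exploration level. Set
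$$\ell=\lceil\ln 2K\rceil,\qquad B=K\ell,\qquad \delta_m=2^{-m/2},\qquad B_m=B2^m=B/\delta_m^2 .$$

> **Algorithm 1: Local-IGW at one station**
>
> 1. Select a uniformly random server for each attempt until some server $k_0$ has completed $\ell$ jobs. Then use $k_0$ until the station has completed $B$ jobs in total. Set $\hat g_k\leftarrow0$ for all $k$.
> 2. For epochs $m=0,1,2,\dots$:
>    - Set $q_k\leftarrow\dfrac{\delta_m}{2K(\delta_m+\hat g_k)}$ for all $k$. Add $\delta_m/2$ to $q_{k_0}$. Give the remaining probability to the first server with $\hat g_k=0$.
>    - Serve the next $B_m$ jobs, drawing a server from $q$ afresh for each attempt. Let $Y_k$ count those completed by server $k$.
>    - Set $\hat g_k\leftarrow1-\sqrt{Y_k/q_k}\big/\max_{k'}\sqrt{Y_{k'}/q_{k'}}$ for all $k$.

**Theorem 2.** *For any $K\ge2$, $N\ge1$ and profile $\boldsymbol\varepsilon$,*
$$\mathrm{TCLQ}(K,\boldsymbol\varepsilon,\text{Local-IGW})\le C\Big(NK\ln K+\frac{K\ln^3K}{\varepsilon}+\sqrt{KV\ln K}\Big).$$

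To prove Theorem 2, we view the losses of service rate as an array indexed by stations and epochs. Each loss is charged either to its station or to its epoch. Charges to a station are priced by the following lemma, which says that a line started empty is never more sensitive than a line in steady state.

**Lemma 1.** *Let all coordinates of $r$ exceed $\lambda$, and let $x=r_n-\lambda$. Obtain $r'$ by lowering $r_n$ by $\Delta\in[0,x/2]$. Then $f_t(r')-f_t(r)\le\Delta/(2x^2)$ for every $t$.*

The next lemma controls the losses. A job's *label* at a station is the server that completes it there, and its *service time* is the number of attempts it needs there. Let $\mu_n(1-\alpha_{n,m})=\sum_kq_k\mu_{n,k}$ be the success probability of station $n$ in epoch $m$. A job is *irregular* at station $n$ if it is one of the first $B$ jobs or lies in an epoch with $\alpha_{n,m}>1/2$.

**Lemma 2.** *Under Local-IGW, the labels and service times are independent of the arrivals, and the following hold.*

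*(i) Each $\alpha_{n,m}$ is a function of the labels. Given all labels, the service times are independent and geometric, with parameter $\mu_n(1-\alpha_{n,m})$ at station $n$ in epoch $m$.*

*(ii) For $p\ge1$ and $y>0$, we have $\|\alpha_{n,m}\|_p\le Cp\delta_m$ and $\Pr\{\alpha_{n,m}>y\}\le Ce^{-cy/\delta_m}$.*

*(iii) The expected total service time of irregular jobs at station $n$ is at most $CB/\mu_n$.*

A *cover* is a collection of functions $\eta_n\in[0,\varepsilon_n/2]$ and $\beta_m\in[0,1/2]$ of the labels such that
$$\min(\alpha_{n,m},1/2)\le\max(\eta_n,\beta_m)\qquad\text{for all }n,m.$$
The point of the next lemma is that the epoch charge $\beta_m$ is paid once for the whole line.

**Lemma 3.** *For any cover, the TCLQ of Local-IGW is at most*
$$\sum_n\frac{\mathbb E\eta_n}{\varepsilon_n^2}+C\sum_mB_m\,\mathbb E\beta_m+CNB.$$

It remains to find a cheap cover.

**Lemma 4.** *There is a cover with $\mathbb E\eta_n\le C\sqrt{B/V}$ for all $n$ and $\sum_mB_m\mathbb E\beta_m\le C\big(\sqrt{BV}+B\ln^2B/\varepsilon\big)$.*

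*Proof of Theorem 2.* Insert the cover of Lemma 4 into Lemma 3. Since $\sum_n\varepsilon_n^{-2}=V$, the TCLQ is at most $C(\sqrt{BV}+B\ln^2B/\varepsilon+NB)$. The theorem follows because $B\le CK\ln K$. ∎

The network slackness $\gamma$ of [FLW23] is the largest extra arrival rate that can be added to every queue simultaneously. In a line, station $n$ would then carry the flow $\lambda+n\gamma$, so $\gamma=\min_n\varepsilon_n/n$. Their bound for BackPressure-UCB, with $NK$ servers of which $N$ can work at once, becomes $\tilde O(N^{3.5}K/\gamma)$.

**Corollary 1.** *On any line with network slackness $\gamma$, Local-IGW has TCLQ at most $CK\ln^3K/\gamma$.*

*Proof.* Since $n\gamma\le\varepsilon_n\le1$, we have $N\le1/\gamma$, $\varepsilon\ge\gamma$ and $V\le2/\gamma^2$. Apply Theorem 2. ∎

**Remark 1 (parallel stations).** Suppose the $N$ stations have slackness $\varepsilon\le1/8$ and independent arrival streams, and that jobs leave after one service. For one station, Appendix A gives a prior and a horizon at which every policy has average excess $\Omega(K/\varepsilon)$. Applying this to each station gives TCLQ $\Omega(NK/\varepsilon)$. Yet with known rates, each queue has the same steady-state law as in the line (Fact 2).

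**Remark 2 (regret does not suffice).** Let each station begin by trying its servers in order, $\lceil1/\varepsilon\rceil$ times each. This adds only $O(K/\varepsilon)$ to its regret. Take $\lambda=1/2$, equal slacknesses and $K\ge3$, and let only the last server have a positive rate. No job leaves for $N(K-1)/\varepsilon$ periods, while $f_t(\mu)\le N/(4\varepsilon)$, so the TCLQ is $\Omega(NK/\varepsilon)$. In a line, it matters which jobs bear the regret.

### 3.1 Sensitivity of a line with known rates (Lemma 1)

We use two classical facts from Appendix B. The function $f_t$ is symmetric in the rates (Fact 3). Also, a line has a stationary version in which every station receives Bernoulli$(\lambda)$ input (Fact 2). Bars denote the stationary version driven by the same arrivals and services.

*Proof of Lemma 1.* By symmetry, move station $n$ to the end. Let the two lines share their first $N-1$ stations, whose output we call $I(t)$. Couple the last station's services so that $S'(t)\le S(t)$. Write $Q$ and $Q'$ for the last queue in the two lines, and let $G=Q'-Q\ge0$. Then $f_t(r')-f_t(r)=\mathbb EG(t)$.

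We have $Q(t+1)=(Q(t)-S(t))^++I(t)$ and
$$G(t+1)=\begin{cases}G(t)&\text{if }S(t)=S'(t)=0,\\ G(t)+\mathbf 1\{Q(t)>0\}&\text{if }S(t)=1,\ S'(t)=0,\\ \big(G(t)-\mathbf 1\{Q(t)=0\}\big)^+&\text{if }S(t)=S'(t)=1.\end{cases}\tag{3}$$
The update of $(Q,G)$ is thus nondecreasing in $(Q,G,I)$. Since $I(t)\le\bar I(t)$ and $Q(1)=G(1)=0$, induction gives $G(t)\le\bar G(t)$. By Fact 2,
$$\mathbb E\bar G(t)=\lambda(1-\lambda)\Big(\frac1{x-\Delta}-\frac1x\Big)=\frac{\lambda(1-\lambda)\Delta}{x(x-\Delta)},\tag{4}$$
which is at most $\Delta/(2x^2)$. ∎

### 3.2 Rate loss of Local-IGW (Lemma 2)

*Proof of Lemma 2.* Sample each station's selections and outcomes in advance, indexed by its own attempts. Its labels and service times then depend on neither the arrivals nor the other stations. Fix a station and drop the index $n$. Write $\mu_k$ for its server rates and $\mu^\star$ for their maximum.

*(i)* Each job is served with a fixed distribution $q$ that is determined by earlier labels. Let $s=\sum_kq_k\mu_k>0$. The job needs $i$ attempts and has label $k$ with probability
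$$(1-s)^{i-1}q_k\mu_k=(1-s)^{i-1}s\cdot\frac{q_k\mu_k}{s}.$$
Multiplying these factorizations over jobs proves (i).

*(ii)* We argue conditionally on the labels from step 1. Let $h_k=\sqrt{\mu_k/\mu^\star}$ and $g_k=1-h_k$. For the counts $Y_k$ and distribution $q$ of epoch $m$, define
$$\tilde h_k=\sqrt{\frac{(1-\alpha_m)Y_k}{B_mq_k}},\qquad d_m=\max_k\Big(|\tilde h_k-h_k|-\frac{g_k}4\Big)^+ .$$
Every $\tilde h_k$ is at most $1+d_m$, and a best server has $\tilde h_k\ge1-d_m$. So $\tilde h_{\max}=\max_k\tilde h_k$ is within $d_m$ of $1$. The estimates computed at the end of the epoch satisfy $\tilde h_{\max}\hat g_k=\tilde h_{\max}-\tilde h_k$ and $\hat g_k\in[0,1]$. Hence
$$|\hat g_k-g_k|\le2|\tilde h_{\max}-1|+|\tilde h_k-h_k|\le g_k/4+3d_m.\tag{5}$$
With $d_{-1}=1$, the resulting bound also holds for the initial estimates.

Now let $\hat g$ be the estimates *used* in epoch $m$, which satisfy (5) with $d_{m-1}$. The definition of $q$ gives $\sum_kq_k\hat g_k\le\delta_m$. Therefore
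$$\alpha_m=\sum_kq_k(1-h_k^2)\le2\sum_kq_kg_k\le\tfrac83\delta_m+8d_{m-1}.\tag{6}$$

Given earlier labels, $Y_k$ is binomial with mean $y_k=B_mq_kh_k^2/(1-\alpha_m)$. Let $Z_m=\max_k(\sqrt{Y_k}-\sqrt{y_k})^2/\ell$. By Fact 4,
$$\Pr\{Z_m>1+z\}\le2Ke^{-\ell(1+z)}\le e^{-z}\qquad(z\ge0),$$
so $\|Z_m\|_p\le2p$. Using the lower bound on $q_k$ and then $\sqrt{uv}\le u/12+3v$, we get
$$|\tilde h_k-h_k|\le\sqrt{\frac{\ell Z_m}{B_mq_k}}\le\sqrt{(\delta_m+\hat g_k)\,2\delta_mZ_m}\le\frac{\delta_m+\hat g_k}{12}+6\delta_mZ_m .$$
Since $\hat g_k\le\frac54g_k+3d_{m-1}$, it follows that
$$d_m\le d_{m-1}/4+\delta_m(1+6Z_m).$$
As $\delta_{m-1}=\sqrt2\,\delta_m$, induction gives $\|d_m\|_p\le21p\delta_m$. The moment bound now follows from (6). The tail bound follows from Markov's inequality with $p$ proportional to $y/\delta_m$.

*(iii)* Uniform selection stops no later than the $\ell$-th success of a best server. It therefore uses at most $K\ell/\mu^\star=B/\mu^\star$ attempts in expectation.

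Consider a server $k$ with $u=\mu_k/\mu^\star\in(0,1/16]$. To become $k_0$, it must obtain at least $\ell$ of the first $2\ell-1$ labels that uniform selection would give to it or to a fixed best server. This has probability at most $(4u)^\ell$. Hence
$$\mathbb E[\mu^\star/\mu_{k_0}]\le16+16K4^{-\ell}\le24,$$
and the rest of step 1 takes at most $24B/\mu^\star$ attempts in expectation.

In epoch $m$, the success probability is at least $\delta_m\mu_{k_0}/2$. Because (ii) holds conditionally on $k_0$, the irregular epochs contribute at most
$$\sum_mB_m\cdot\frac{2}{\delta_m}\cdot\frac{24}{\mu^\star}\cdot Ce^{-c/\delta_m}\le\frac{CB}{\mu^\star}.\qquad∎$$

### 3.3 Backlog bound from a cover (Lemma 3)

A departure time is a maximum of sums of service times along paths in the grid of stations and jobs. Apart from its $N-1$ changes of station, a path meets each job only once. This is why a loss common to all stations is paid only once.

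*Proof of Lemma 3.* Fix a horizon $T$ and condition on all labels. Let $w(n,j)$ be the service time of job $j$ at station $n$. Completion periods satisfy
$$D(n,j)=\max\{D(n-1,j),D(n,j-1)\}+w(n,j),$$
with $D(0,j)=a_j$ and $D(n,0)=0$. Thus
$$D_j=\max_{i\le j}\Big(a_i+\max_{P:(1,i)\to(N,j)}\ \sum_{(n,j')\in P}w(n,j')\Big),\tag{7}$$
where each step of the path $P$ increases one coordinate by one.

Put $\nu_n=(1-\eta_n)\mu_n>\lambda$. Let $\beta(j)=\beta_m$ for jobs in epoch $m$, and $\beta(j)=0$ for $j\le B$. For each cell $(n,j)$, run independent trials until the first success. A trial is *void* with probability $\beta(j)$, and otherwise succeeds with probability $\nu_n$. Let $v(n,j)$ count the void trials and $w^\circ(n,j)$ count the others. Then:

- $w^\circ(n,j)$ is geometric with parameter $\nu_n$;
- $w^\circ(n,j)+v(n,j)$ is geometric with parameter $(1-\beta(j))\nu_n$;
- $v(n,j)$ is geometric on $\{0,1,\dots\}$ with mean $\beta(j)/((1-\beta(j))\nu_n)\le2\beta(j)/\lambda$.

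In a regular cell, the cover gives $1-\alpha_{n,m}\ge(1-\eta_n)(1-\beta_m)$. By Lemma 2(i), we may couple cell by cell so that $w\le w^\circ+v$ in all regular cells. The service times $w^\circ$ define a $\nu$-line, with departure periods $D^\circ_j$.

Let $W$ be the sum of $w$ over all irregular cells. Let $H$ be the largest sum of $v$ along a path from $(1,1)$ to $(N,T)$. By (7), $D_j\le D_j^\circ+H+W$ for all $j\le T$. Only jobs arriving before period $T$ contribute to (1). Their number is independent of $H+W$ and has mean at most $\lambda T$. Therefore
$$\frac1T\sum_{t\le T}\big(\mathbb EX(t)-f_t(\nu)\big)\le\lambda\,\mathbb E[H+W].\tag{8}$$

We next bound $H$. A geometric variable on $\{0,1,\dots\}$ with mean $u$ has moment generating function $1/(1-u(e^\theta-1))$. Since $e^{\lambda/4}-1\le\lambda/2$,
$$\mathbb Ee^{\lambda v(n,j)/4}\le\frac1{1-\beta(j)}\le e^{2\beta(j)}.$$
Split the jobs $1,\dots,T$ into consecutive blocks, closing a block as soon as its sum of $\beta(j)$ reaches $1/2$. Each block has sum at most $1$, and the number of blocks is $M\le1+2\sum_mB_m\beta_m$.

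Every path lies within a path of the coarse $N\times M$ grid of stations and blocks. There are at most $2^{N+M}$ coarse paths, and each has fewer than $N+M$ cells. By independence,
$$\mathbb Ee^{\lambda H/4}\le2^{N+M}e^{2(N+M)},$$
so Jensen's inequality gives $\lambda\mathbb EH\le11(N+M)$.

Finally, applying Lemma 1 to one station at a time gives $f_t(\nu)-f_t(\mu)\le\sum_n\eta_n/\varepsilon_n^2$. Add this to (8) and average over the labels. Lemma 2(iii) and $\lambda<\mu_n$ give $\lambda\mathbb EW\le CNB$, which completes the proof. ∎

### 3.4 Construction of a cover (Lemma 4)

We charge typical losses in early epochs to the epoch, and other small losses to the station. Losses too large for a station to absorb are again charged to the epoch.

*Proof of Lemma 4.* Let $\delta_*=\sqrt{B/V}$. Set $\tau_m=\delta_m^{5/3}\delta_*^{-2/3}$ if $\delta_m\ge\delta_*$, and $\tau_m=0$ otherwise. Define
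$$\eta_n=\sup_m\alpha_{n,m}\mathbf 1\{\tau_m<\alpha_{n,m}\le\varepsilon_n/2\},\qquad \zeta_m=\max_n\alpha_{n,m}\mathbf 1\{\alpha_{n,m}>\varepsilon_n/2\},$$
and $\beta_m=\min(1/2,\tau_m+\zeta_m)$. This is a cover. By Lemma 2(ii) with $p=1$ and $p=4$,
$$\mathbb E\eta_n\le C\sum_{\delta_m<\delta_*}\delta_m+C\sum_{\delta_m\ge\delta_*}\frac{\delta_m^4}{\tau_m^3}\le C\delta_*+C\sum_{\delta_m\ge\delta_*}\frac{\delta_*^2}{\delta_m}\le C\delta_* .$$
Moreover,
$$\sum_mB_m\tau_m=B\delta_*^{-2/3}\sum_{\delta_m\ge\delta_*}\delta_m^{-1/3}\le CB/\delta_*=C\sqrt{BV}.$$

To bound $\zeta_m$, let $R=\varepsilon^2V\ge1$ and $p=4+\ln R$. Bound the maximum over $n$ by the $\ell_p$ norm, and apply Cauchy–Schwarz and Lemma 2(ii) to each term. This gives
$$\mathbb E\zeta_m\le Cp\delta_m\Big(\sum_ne^{-2c\varepsilon_n/\delta_m}\Big)^{1/p}\le Cp\delta_m(\delta_m^2V)^{1/p}e^{-c\varepsilon/(p\delta_m)},$$
where the second step uses $e^{-c\varepsilon_n/\delta_m}\le C\delta_m^2/\varepsilon_n^2$ and $\varepsilon_n\ge\varepsilon$.

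The sequence $\delta_m$ is geometric, so $\sum_m\delta_m^{-a}e^{-y/\delta_m}\le Cy^{-a}$ uniformly over $a\in[1/2,1]$ and $y>0$. Taking $a=1-2/p$ yields
$$\sum_mB_m\mathbb E\zeta_m\le CpBV^{1/p}(p/\varepsilon)^{1-2/p}\le Cp^2\frac B\varepsilon R^{1/p}\le Cp^2\frac B\varepsilon .$$
If $R\le B^2$, then $p\le C\ln B$. Otherwise $p^2\le CR^{1/4}\le C\sqrt{R/B}$, and the last bound is at most $C\sqrt{BV}$. ∎

## 4 Conclusions

We determined the minimax TCLQ of a tandem line for every slackness profile in $(0,1/8]^N$, up to a factor that is polylogarithmic in $K$ alone. Learning costs add for stations in parallel. For stations in series, in heavy traffic and with $K$ fixed, they combine as a Euclidean norm. The cost of learning can therefore be a vanishing fraction of the steady-state backlog, and local decisions suffice to achieve this.

Several questions remain. We do not know the exact powers of $\ln K$, and our lower bound does not cover $K=2$. We also do not know whether running UCB at each station obeys the square-root law; by Remark 2, a proof would need more than a regret bound. Finally, it would be interesting to find the quantity that interpolates between the series and parallel laws in networks with routing.

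## Appendix A. Proof of the lower bound (Theorem 1)

Throughout this appendix, $\lambda=1/2$ and $\mu_n=1/2+\varepsilon_n$. For a vector $r$ with all $r_n>1/2$, let $V(r)=\sum_n(r_n-1/2)^{-2}$.

### A.1 Reduction to lines with known rates

Take gaps $\Delta_n\in[0,1/4]$ such that $\nu_n=\mu_n-\Delta_n\in[3/8,5/8]$. Define a prior as follows. Independently at each station, pick a uniformly random ordered pair of distinct servers. Give these two the rates $\nu_n+\Delta_n$ and $\nu_n-\Delta_n$, and give all other servers the rate $\nu_n$. Every such instance has profile $\boldsymbol\varepsilon$.

**Lemma 5.** *Let $K\ge3$ and $0<\rho\le\frac13\exp(-23T\max_n\Delta_n^2/K)$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(\rho)$ variables. Under the prior, every policy satisfies, for all $t\le T$,*
$$\mathbb EX(t,\pi)\ge\mathbb Ef_t(\mu_1-\xi_1\Delta_1,\dots,\mu_N-\xi_N\Delta_N).$$

*Proof.* Fix a station and drop its index. A *record* $\omega$ is a sequence of at most $T$ selected servers together with their outcomes. Let $P_\theta(\omega)$ be the product of the outcome probabilities when the chosen pair is $\theta$, and let $\bar P$ be the average of the $P_\theta$. Let $P_0(\omega)$ be the same product when every rate is $\nu$.

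Fix a server $k$, and let $\Theta_k$ be the set of pairs that avoid $k$. It contains a fraction $(K-2)/K\ge1/3$ of all pairs. Every other server is the fast one in a fraction $1/(K-1)$ of $\Theta_k$, and the slow one in an equal fraction. Consider the geometric mean of $P_\theta/P_0$ over $\Theta_k$. Each attempt contributes to it one of the factors
$$1,\qquad\big(1-\Delta^2/\nu^2\big)^{1/(K-1)},\qquad\big(1-\Delta^2/(1-\nu)^2\big)^{1/(K-1)} .$$
All three are at least $e^{-15\Delta^2/(K-1)}\ge e^{-23\Delta^2/K}$. By the AM–GM inequality, every record satisfies
$$\frac1{K(K-1)}\sum_{\theta\in\Theta_k}P_\theta(\omega)\ge\rho P_0(\omega).\tag{9}$$

Hence $P_1=(\bar P-\rho P_0)/(1-\rho)$ is positive. It equals $1$ on the empty record and satisfies
$$P_1(\omega)=P_1(\omega,k,\text{success})+P_1(\omega,k,\text{failure}).$$
So $P_1$ describes a station whose success probability depends on its record. That probability never exceeds $\mu$. Indeed, writing $\mu_\theta(k)$ for the rate of server $k$ under $\theta$,
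$$(1-\rho)\big[\mu P_1(\omega)-P_1(\omega,k,\text{success})\big]=\frac{\sum_\theta P_\theta(\omega)(\mu-\mu_\theta(k))}{K(K-1)}-\rho\Delta P_0(\omega).$$
The difference $\mu-\mu_\theta(k)$ is always nonnegative and equals $\Delta$ on $\Theta_k$, so the right side is nonnegative by (9).

The probability of a full trajectory is $\prod_n\bar P^{(n)}(\omega_n)$ times factors for the arrivals and the policy's choices. Substitute $\bar P=\rho P_0+(1-\rho)P_1$ at each station. The trajectory then has the same law as when station $n$ follows $P_0$ if $\xi_n=1$ and $P_1$ if $\xi_n=0$. Conditionally on $\xi$, its success probability is at most $\mu_n-\xi_n\Delta_n$, and Fact 1 applies. ∎

### A.2 Sensitivity after the line has filled

**Lemma 6.** *There is an absolute constant $C_0\ge1$ with the following property. Let $r\in(1/2,3/4]^N$, $x=r_n-1/2$ and $t\ge C_0V(r)$. Obtain $r'$ by lowering $r_n$ by $\Delta\ge0$.*

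*(i) If $\Delta\le x/2$, then $f_t(r')-f_t(r)\ge\Delta/(8x^2)$.*

*(ii) If $\Delta=2x$, then $f_t(r')-f_t(r)\ge xt/24$.*

The proof uses the following bound on the time to reach stationarity.

**Lemma 7.** *In period $t\ge2$, the queue vectors of the initially empty and the stationary $r$-line differ with probability at most $2V(r)/(t-1)$.*

*Proof.* Let $\mathcal E$ be the event that they differ. Unroll (2) for the stationary line, backwards from $(N,t)$, until reaching either level $0$ or period $1$. This gives
$$\bar\Gamma_N(t)=\min\{\bar X(1)+F,\ F'\}.$$
Here $F$ comes from the paths that reach level $0$. It is nondecreasing in the arrivals and does not involve the initial state. The term $F'$ comes from the other paths and involves only the initial state and the services. An empty minimum is $+\infty$.

The initially empty line has $\Gamma_N(t)\le F$. On $\mathcal E$ we have $\bar X(t)>X(t)$, which means $\bar\Gamma_N(t)<\bar X(1)+\Gamma_N(t)$. Thus $\bar\Gamma_N(t)=F'$ on $\mathcal E$. On this event, extra arrivals in periods $1,\dots,t-1$ leave $\bar\Gamma_N(t)$ unchanged, so each of them raises the backlog in period $t$ by one.

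Now add an arrival to every arrival-free period, independently with a small probability $2\beta$. This yields the stationary line with arrival rate $1/2+\beta$. Let $Z$ count the originally arrival-free periods among $1,\dots,t-1$. Monotonicity and Fact 2 give
$$2\beta\,\mathbb E[Z\mathbf 1_{\mathcal E}]\le\sum_n\Big(\frac{1/4-\beta^2}{r_n-1/2-\beta}-\frac{1/4}{r_n-1/2}\Big).$$
Letting $\beta\to0$ gives $\mathbb E[Z\mathbf 1_{\mathcal E}]\le V(r)/8$. By Chebyshev's inequality, $\Pr\{Z<(t-1)/4\}\le4/(t-1)$. Hence $\Pr\{\mathcal E\}\le(4+V(r)/2)/(t-1)$, and the claim follows because $V(r)\ge4$. ∎

*Proof of Lemma 6.* Move station $n$ to the end and use the coupling from Section 3.1.

*(i)* Let $\mathcal E$ be the event that the initially empty and the stationary $r'$-line differ in period $t$. Lemma 7 gives $\Pr\{\mathcal E\}\le8V(r)/(t-1)$. Outside $\mathcal E$ we have $G(t)=\bar Q'(t)-Q(t)\ge\bar G(t)$. By (4),
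$$\mathbb EG(t)\ge\frac{\Delta}{4x^2}-\mathbb E[\bar G(t)\mathbf 1_{\mathcal E}].$$

Let $L\ge0$ be maximal such that $\bar Q'(s)>0$ for all $s\in[t-L,t-1]$. Both stationary queues are empty in period $t-L-1$, so $\bar G(t-L)=0$ and $\bar Q'(t-L)\le1$. By (3), $\bar G(t)$ is at most the number of $s\in[t-L,t-1]$ with $S(s)>S'(s)$.

Condition on the arrivals and services of the $r'$-line, which determine $L$ and $\mathcal E$. Each period then has $S>S'$ with probability at most $\Delta/(1-r_n)\le4\Delta$. Hence
$$\mathbb E[\bar G(t)\mathbf 1_{\mathcal E}]\le4\Delta\sqrt{\mathbb EL^2\cdot\Pr\{\mathcal E\}}.$$

Let $y=x-\Delta\ge x/2$ and $W_u=\sum_{s=t-u}^{t-1}(\bar I(s)-S'(s))$. This is a random walk with steps in $[-1,1]$ and drift $-y$, and $W_L=\bar Q'(t)-\bar Q'(t-L)\ge-1$. By Hoeffding's lemma, $\exp(yW_u+uy^2/2)$ is a supermartingale. The maximal inequality gives $\Pr\{L\ge u\}\le e^{y-uy^2/2}$, so $\mathbb EL^2\le C/x^4$. For $C_0$ large enough, $\mathbb E[\bar G(t)\mathbf 1_{\mathcal E}]\le\Delta/(8x^2)$, which proves (i).

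*(ii)* Let $s=\lceil t/2\rceil$, so that $t-s\ge t/3$. For $C_0$ large, Lemma 7 shows that with probability at least $3/4$ the first $N-1$ stations agree with their stationary version from period $s$ onwards. In that case
$$Q'(t)\ge\sum_{u=s}^{t-1}(\bar I(u)-S'(u)).$$
This sum has mean $x(t-s)$ and variance at most $(t-s)/2$. Since $t\ge C_0/x^2$, it is at least half its mean with probability at least $3/4$. Hence $\mathbb EQ'(t)\ge xt/12$. On the other hand, $\mathbb EQ(t)\le1/(4x)\le xt/24$. ∎

### A.3 Combining the bounds

*Proof of Theorem 1.* The worst-case TCLQ is at least the time-averaged excess at any horizon under any prior. The excess in each period is nonnegative, so we may discard periods freely.

*Step 1: small errors at all stations.* Take $T=2\lceil4C_0V\rceil$, and for all $n$ take
$$\Delta_n=\Delta=\min\big\{\varepsilon/2,\ \sqrt{K/(100T)}\big\}.$$
Lemma 5 applies with $\rho=1/4$. Lower the rates of the stations with $\xi_n=1$ one at a time. Every intermediate vector $r$ has $V(r)\le4V$. By Lemma 6(i), the excess in each period $t\in(T/2,T]$ is at least $\Delta V/32$. Therefore
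$$\mathrm{TCLQ}\ge\Delta V/64\ge c\min\{\varepsilon V,\sqrt{KV}\}.$$
If $K<1600C_0\varepsilon^2V$, the right side is at least $c(K/\varepsilon+\sqrt{KV})$.

*Step 2: a large error at a bottleneck.* Suppose instead that $K\ge1600C_0\varepsilon^2V$. Take $T=2\lfloor K/(800\varepsilon^2)\rfloor$, so that $T/2\ge C_0V$. Set $\Delta_n=2\varepsilon$ at one station of slackness $\varepsilon$, and $\Delta_n=0$ elsewhere. Lemma 5 with $\rho=1/4$ and Lemma 6(ii) give an excess of at least $\varepsilon t/96$ for $t\in(T/2,T]$. So $\mathrm{TCLQ}\ge cK/\varepsilon$, which in this case is at least $c(K/\varepsilon+\sqrt{KV})$.

For the second claim of the theorem, let all slacknesses equal $\varepsilon$ and let $K\ge N$. We may assume $\ln N\ge400C_0$, since otherwise the bound $cK/\varepsilon$ suffices. Take $\Delta_n=2\varepsilon$ for all $n$ and $T=2\lfloor K\ln N/(200\varepsilon^2)\rfloor$. Then $T/2\ge C_0V$, and Lemma 5 applies with $\rho=1/(3N)$. With probability at least $1/4$, some $\xi_n$ equals $1$. Monotonicity of $f_t$ and Lemma 6(ii) give $\mathrm{TCLQ}\ge c\varepsilon T\ge cK\ln N/\varepsilon$.

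*Step 3: the first job.* Independently at each station, give one uniformly random server the rate $\mu_n$ and the others the rate $0$. Let $m=\sum_n1/\mu_n$.

Fix all randomness other than the identity of the working server at station $n$. Order that station's servers by when the policy would first try them if every attempt there failed, placing untried servers last. The rank $U_n$ of the working server is uniform on $\{1,\dots,K\}$. Job 1 spends at least $U_n-1+G_n$ periods at station $n$, where $G_n$ is geometric with parameter $\mu_n$. Thus $D_1\ge Y=\sum_n(U_n-1+G_n)$, where
$$\mathbb EY\ge m+NK/3,\qquad\|Y\|_2\le CNK.$$
Take $T=\lceil C_1NK\rceil$ for a large constant $C_1$. Since $\min(Y,T)\ge Y-Y^2/(4T)$, we obtain
$$\mathbb E\min(D_1,T)\ge m+NK/4.$$

Let $D_j^\star$ be the departure periods of the $\mu$-line, and let $J=\lfloor\theta NK\rfloor$ for a small constant $\theta\le1/4$. We may assume $J\ge1$, since otherwise $NK$ is bounded and the previous steps suffice.

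By (7), $D_J^\star$ is at most $a_J$ plus the largest path sum from $(1,1)$ to $(N,J)$. We have $\mathbb Ea_J=2J$. Each path has at most $2NK$ cells and mean at most $m+2J$. The number of paths is at most $\binom{N+J}{J}\le(4e/\theta)^{\theta NK}$. A centered geometric variable with parameter at least $1/2$ has log moment generating function at most $Cs^2$ for $0<s\le1/2$. Bounding the maximum through exponential moments with $s=\sqrt\theta$ gives
$$\mathbb ED_J^\star\le m+\big(4\theta+C\sqrt\theta+\sqrt\theta\ln(4e/\theta)\big)NK\le m+NK/8$$
for $\theta$ small enough.

By (1), the total excess up to $T$ is $\sum_j\mathbb E[\min(D_j,T)-\min(D_j^\star,T)]$. Every term is nonnegative by Fact 1, and each of the first $J$ terms is at least $NK/8$. Hence $\mathrm{TCLQ}\ge JNK/(8T)\ge cNK$. Together with Steps 1 and 2, this proves the theorem. ∎

## Appendix B. Some useful known results

**Fact 2 (stationary lines [Loy62, HB76]).** *Let $r_n>\lambda$ for all $n$, and extend the arrivals and services to all integer periods. The $r$-line started empty in period $-s$ increases, as $s\to\infty$, to a stationary version. Its queues and outputs dominate those of the initially empty line and are nondecreasing in the arrivals. The output of each station is an i.i.d. Bernoulli$(\lambda)$ sequence, and*
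$$\mathbb E\bar Q_n=\frac{\lambda(1-\lambda)}{r_n-\lambda}.$$

With our order of events, $\bar Q_n$ is a birth–death chain. It is positive with probability $\lambda/r_n$, and is then geometric with parameter $(r_n-\lambda)/(r_n(1-\lambda))$. This gives the stated mean.

**Fact 3 (interchangeability [Web79, Web92]).** *The law of the departure process of an initially empty $r$-line is unchanged when $r$ is permuted. In particular, $f_t$ is symmetric.*

We include a proof for our order of events, following the filtering approach of [Ana87].

*Proof.* It suffices to swap two adjacent stations, with rates $a$ and $b$, for a fixed input sequence. Fix their outputs before period $t$. These determine the number $z$ of jobs in the two stations in period $t$. Let $u_k$ be the probability of seeing these outputs and having at least $k$ jobs at the second station. Set
$$v_0=u_0,\qquad v_k=b^k(1-a)^{k-1}u_k\quad(k\ge1).$$
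Initially $v=(1,0,0,\dots)$. Primes denote values one period later.

If the next output is $1$, then $u_0'=bu_1$ and $u_k'=b(au_k+(1-a)u_{k+1})$ for $1\le k<z$. That is,
$$v_0'=v_1,\qquad v_k'=ab\,v_k+v_{k+1}\quad(1\le k<z).$$

If the next output is $0$, then $u_0'=u_0-bu_1$. When $z\ge1$ we have $u_1'=(1-b)u_1+a(u_0-u_1)$, and for $2\le k\le z$ we have $u_k'=(1-b)(au_{k-1}+(1-a)u_k)$. In the same ranges,
$$v_0'=v_0-v_1,\qquad v_1'=ab\,v_0+(1-a-b)v_1,\qquad v_k'=(1-a)(1-b)(v_k+ab\,v_{k-1}).$$

In both cases the remaining coordinates vanish. These recursions are symmetric in $a$ and $b$. Hence so is $v_0$, which is the probability of the output sequence. ∎

**Fact 4 ([Oka59]).** *If $Y$ is binomial, then $\Pr\{(\sqrt Y-\sqrt{\mathbb EY})^2\ge z\}\le2e^{-z}$ for all $z\ge0$.*

This follows from the Chernoff bound, because the KL divergence between Bernoulli distributions with means $u$ and $v$ is at least $(\sqrt u-\sqrt v)^2$.
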